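# The exact minimax risk of de-noising a rotationally-invariant image manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many image datasets consist of noisy samples from a low-dimensional manifold that is closed under planar rotations. We determine how accurately such a dataset can be de-noised. Consider $N$ samples in $\mathbb R^D$, with Gaussian noise of variance $\sigma^2$ per coordinate, from an unknown $d$-dimensional manifold with unit reach, volume at most $V$ and bounded doubling constant. For manifolds that are large compared with their reach, the minimax squared error per image is asymptotically $d\sigma^2+\mathcal E$, where $\mathcal E$ is given by a variational formula. Without symmetry, $\mathcal E=\mathsf c_d(\sigma^2DV/N)^{4/(d+4)}$ with an explicit constant. Rotation invariance replaces $D$ by the number of radial basis functions in one regime, and $d$ by $d-1$ in another. The formula also covers the transition between them. The optimum is attained in polynomial time by one step of a steerable graph Laplacian built on a multiscale pilot estimate. The results remain valid when the noise in the pairwise distances far exceeds the diameter of the manifold.

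## 1 Introduction

In applications such as cryo-electron microscopy (cryo-EM), one collects many very noisy images whose in-plane rotations are arbitrary. A standard way to reduce the noise is steerable PCA followed by a Wiener filter [28]. This is a linear map, applied to each image separately.

Landa and Shkolnisky [14] proposed a non-linear alternative. They modelled the clean images as points of a rotationally-invariant manifold $\mathcal M$ and formed a graph Laplacian over all rotations of all images. On clean data, this *steerable graph Laplacian* converges to the Laplace–Beltrami operator as though $\mathcal M$ had one dimension less. In their simulations, filtering with its eigenfunctions was considerably better than the Wiener filter over a wide range of noise levels, and worse at the highest one. Their analysis of the filter takes the eigenfunctions from the clean data. It therefore leaves open what error can be reached from noisy data, whether a Laplacian filter can reach it, and how much the symmetry helps.

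Later work extended the construction to other groups [23, 27], and the gain from invariance is understood for supervised kernel regression [25]. Graph Laplacians tolerate a certain amount of high-dimensional noise [4, 5], but noisy squared distances fluctuate by at least $\sigma^2\sqrt D$, which limits their resolution.

A separate literature concerns manifold estimation under noise. For a fixed noise level, the Hausdorff error decays only logarithmically [10]. Puchkin and Spokoiny [21] obtained the Hausdorff exponent $2/(d+4)$ for bounded noise whose norm is below the reach. Qiao and Yao [22] found the minimax Hausdorff rate at one critical Gaussian noise level, with $D$ fixed. Local averaging has been analyzed when $\sigma\sqrt D$ is at most of the order of the reach [24]. Fefferman and coauthors allow larger noise through a preliminary PCA, and give upper bounds for fitting [9] and for de-noising [8]. To our knowledge, neither the minimax de-noising rate in high dimension nor its constant has been determined, with or without symmetry.

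This paper makes three contributions. First, we find the minimax risk with its constant. In the absence of symmetry it is

$$
(1+o(1))\Big[d\sigma^2+\mathsf c_d\Big(\frac{\sigma^2DV}{N}\Big)^{4/(d+4)}\Big].\tag{1}
$$

An exact answer is possible because, in high codimension, the curvature of a randomly wrinkled manifold concentrates. The pointwise constraint on the reach then acts like a family of quadratic constraints. Second, we compute the effect of rotation invariance for every non-increasing sequence of angular multiplicities. The gain of one dimension found in [14] carries over to de-noising in one regime, but not in general. Third, we attain the risk in polynomial time.

Several ingredients are borrowed. The pairing of a linear filter with a Gaussian least favourable prior is due to Pinsker [20], and was carried over to known graphs in [13]. Laplacian steps were used for manifold de-noising in [12]. Multiscale PCA appears in [16], and iterative refinement of neighbourhoods in [21]. Splitting a Gaussian observation into independent copies is standard [15]. The concentration of the reach under Gaussian embeddings was studied in [2].

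Section 2 states the model and the results, and Section 3 gives the algorithms. Section 4 analyzes them, Section 5 treats an example, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Setting and main results

### 2.1 The setting

We represent a real image by its coefficient vector $x\in\mathbb R^D$ in an orthonormal steerable basis. Rotation by $\varphi$ acts as $x^\varphi=e^{\varphi J}x$, where $J$ is skew-symmetric and has the eigenvalue $\imath m$ with multiplicity $\ell_m=\ell_{-m}$, for $|m|\le M$. We assume

$$\ell_0\ge\ell_1\ge\dots\ge\ell_M\ge1,\qquad \ell_0\ge2d.$$

Polar grids and Fourier–Bessel bases have such non-increasing multiplicities. The case $M=0$, $\ell_0=D$ is ordinary manifold de-noising. We observe

$$
y_i=x_i+\sigma\eta_i,\qquad i=1,\dots,N,\tag{2}
$$

where $x_i\sim P$ and $\eta_i\sim N(0,I_D)$ are all independent.

Fix $d\geq1$ and a constant $A$ that is sufficiently large in terms of $d$. Write $B(x,r)=\{z\in\mathcal M:|z-x|\le r\}$. The class $\mathcal F(V,0)$ consists of the rotation-invariant distributions $P$ with the following properties.

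* **(A1)** The support $\mathcal M$ is a smooth, compact, connected $d$-dimensional submanifold without boundary, with reach at least $1$.
* **(A2)** $P$ has a density $p\ge1/V$ on $\mathcal M$, and $\log p$ is $1$-Lipschitz.
* **(A3)** $P(B(x,2r))\le A\,P(B(x,r))$ for all $x\in\mathcal M$ and $r>0$.

For $\mu>0$, $d\ge2$ and $M\ge1$, the subclass $\mathcal F(V,\mu)$ also requires the orbits to be long and embedded:

* **(A4)** $\mu\le|Jx|\le A\mu$ and $|x^\varphi-x|\ge\min\{\mu|\varphi|,1\}/A$, for all $x\in\mathcal M$ and $|\varphi|\le\pi$.

The reach serves as the unit of length. If $V$ is bounded, (A3) follows from (A1) and (A2), with a constant depending on $V$. Our object of study is the minimax risk

$$
\mathcal R=\inf_{\hat x}\ \sup_{P\in\mathcal F(V,\mu)}\ \frac1N\sum_{i=1}^N\mathbb E|\hat x_i-x_i|^2 .\tag{3}
$$

Let $\ell(t)=\ell_m$ for $m-\frac12\le|t|<m+\frac12$, with $\ell_m=0$ for $m>M$. Let $\bar\ell(t)$ be the average of $\ell$ over $[-t,t]$, with $\bar\ell(0)=\ell_0$. For a bandwidth $h$, put $b=1$ if $\mu=0$ and $b=h/\mu$ otherwise, and define

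$$
n=\frac{Nh^d}{Vb},\qquad D_h=\frac{\bar\ell(\mu/h)}{b},\qquad 
\mathsf v(h)=\frac{\sigma^2D_h}{n}=\frac{\sigma^2V\,\bar\ell(\mu/h)}{Nh^d}.\tag{4}
$$

One can think of $n$ as the number of images that meet a window of radius $h$, and of $D_h$ as the number of coordinates that survive averaging over the window. The function $\mathsf v$ is continuous and non-increasing, so there is a unique $h_*$ with $h_*^4=\mathsf v(h_*)$. Let $n_*$ be the corresponding value of $n$.

All parameters except $d$ and $A$ may vary as $N\to\infty$. With $L=\log(NDV)$, we assume throughout that

$$
L^4\sigma\to0,\qquad L^2h_*\to0,\qquad n_*/L^3\to\infty.\tag{5}
$$

Up to logarithms, the noise in a single coordinate and the bandwidth are below the reach, and a window contains many images.

Finally, let $R_0$ be the smallest radius of a flat torus of volume $V$ adapted to the class:

$$
R_0=\frac{V^{1/d}}{2\pi}\quad(\mu=0),\qquad 
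R_0=\min\Big\{\mu,\ \frac1{2\pi}\Big(\frac{V}{2\pi\mu}\Big)^{1/(d-1)}\Big\}\quad(\mu>0).
$$

We assume $R_0\ge3$.

**Remark 1.** Condition (5) bounds neither $\sigma\sqrt D$ nor $\sigma^2\sqrt D$. For instance, it holds for $M=0$, $D=N$, $\sigma=N^{-1/10}$ and $V=\log N$. Squared distances then have errors of order $N^{3/10}$, while the squared diameter of $\mathcal M$ is $O(\log^2N)$.

### 2.2 The minimax risk

For a finite positive measure $\Lambda$ on the unit sphere $\mathbb S^{d-1}$, with total mass $|\Lambda|$, let

$$Q_\Lambda(\zeta)=\int (v\cdot\zeta)^4\,d\Lambda(v),\qquad\zeta\in\mathbb R^d.$$

Here $\zeta$ is a spatial frequency on $\mathcal M$, and $\zeta_1$ is its component along the orbit. Define

$$
\mathcal E=\inf_\Lambda\Big\{|\Lambda|+\frac{\sigma^2V}{N}\int_{\mathbb R^d}\Big(1-\sqrt{Q_\Lambda(\zeta)}\Big)_+^2\,\ell(\mu\zeta_1)\,\frac{d\zeta}{(2\pi)^d}\Big\}.\tag{6}
$$

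**Theorem 1.** *Under (5), we have $\mathcal E\asymp h_*^4$ and*

$$
(1-o(1))\big[d\sigma^2+(1-R_0^{-2})\,\mathcal E\big]\ \le\ \mathcal R\ \le\ (1+o(1))\big[d\sigma^2+\mathcal E\big].\tag{7}
$$

*In particular, if $R_0\to\infty$ at any rate, then $\mathcal R\sim d\sigma^2+\mathcal E$.*

The order of $\mathcal E$ is established in Appendix A and the lower bound in Appendix E. The upper bound follows from Theorem 3 below.

The proof shows that the term $d\sigma^2$ is incurred even when the manifold is known, and the second term even when the latent position and rotation of every image are known. So, to first order, learning the manifold and the positions together costs nothing more.

Formula (6) has a closed form in two regimes. Let $\omega_q$ be the volume of the unit ball in $\mathbb R^q$, and set

$$
\mathsf c_q=\frac{(q+2)(q+4)}3\left[\frac{6\,\omega_q}{(2\pi)^q(q+2)^2(q+4)}\right]^{4/(q+4)}.\tag{8}
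$$

**Corollary 2.** *Assume (5) and $R_0\to\infty$.*

*(i) If $\mu=0$, or if $\ell(t\mu/h_*)/\ell_0\to1$ for every fixed $t$, then*

$$\mathcal R\sim d\sigma^2+\mathsf c_d\Big(\frac{\sigma^2\ell_0V}{N}\Big)^{4/(d+4)}.$$

*(ii) If $\mu>0$ and $Mh_*/\mu\to0$, then*

$$\mathcal R\sim d\sigma^2+\mathsf c_{d-1}\Big(\frac{\sigma^2DV}{2\pi\mu N}\Big)^{4/(d+3)}.$$

The proof is in Appendix A. Part (i) with $M=0$ is (1).

The ratio $\mu/h_*$ is the order of the highest angular frequency that can be recovered. In (i), it is far below the angular resolution of the images, and the symmetry reduces the ambient dimension from $D$ to $\ell_0$. In (ii), all angular frequencies are recovered. The symmetry then replaces $\mathcal M$ by its quotient, which has dimension $d-1$ and volume at most $V/2\pi\mu$.

### 2.3 An optimal steerable graph Laplacian

Fix a tolerance $\varepsilon\in(0,1)$. From now on, $C$ and $c$ denote positive constants that may depend on $d,A,\varepsilon$, while $C_0$ depends only on $d$. All may change from line to line. Asymptotic statements are uniform over the class.

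We first construct a kernel. Define

$$
d\nu_h=\frac{\ell(\mu\zeta_1/h)}{\bar\ell(\mu/h)}\frac{d\zeta}{(2\pi)^d},\qquad 
\Phi(\nu)=\inf_\Lambda\Big\{|\Lambda|+\int\big(1-\sqrt{Q_\Lambda}\big)_+^2d\nu\Big\}.\tag{9}
$$

Rescaling (6) gives $\mathcal E=h_*^4\Phi(\nu_{h_*})$. By Lemma 7 in Appendix A, we can pick $\Lambda$ from a finite list, depending only on $d$ and $\varepsilon$, so that $Q=Q_\Lambda$ is positive away from the origin and

$$
|\Lambda|+\int(1-\sqrt Q)_+^2\,d\nu_{h_*}\le\Phi(\nu_{h_*})+\varepsilon.\tag{10}
$$

This $\Lambda$ is invariant under $O(1)\times O(d-1)$, and under $O(d)$ if $\mu=0$.

Let $\theta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $|\theta'|\le1+\varepsilon$. Let $\chi_0$ be the Schwartz function with Fourier transform $\hat\chi_0=\theta(\sqrt Q)$. Then

$$
|1-\hat\chi_0|\le(1+\varepsilon)\sqrt Q,\qquad 0\le\hat\chi_0\le(1+\varepsilon)(1-\sqrt Q)_+.\tag{11}
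$$

Multiply $\chi_0$ by a wide, smooth, radial cutoff and renormalize. This approximates $\chi_0$ in the Schwartz topology, and every $\nu_h$ gives mass at most $2$ to each unit cube. We thus obtain a smooth, compactly supported kernel $\chi$ such that, for all $h$,

$$
\int\chi=1,\qquad\int|\chi-\chi_0|\,|u|^2du\le\varepsilon,\qquad\int\hat\chi^2d\nu_h\le\int\hat\chi_0^2\,d\nu_h+\varepsilon\le C_\chi,\tag{12}
$$

where $C_\chi\ge1$ depends only on $d$ and $\varepsilon$. Writing $u=(u_1,u')$, we regard $\chi$ also as a Lipschitz function of $(u_1,|u'|)$.

Next, set

$$h=\max\{h_*,(\varepsilon\sigma^2/C_\chi)^{1/4}\},\qquad K=\lceil ND^2/b\rceil.$$

Let $\Gamma=\{1,\dots,N\}\times\{2\pi k/K:0\le k<K\}$. For $a=(j,\varphi)\in\Gamma$, write $x_a=x_j^\varphi$, and likewise for any other dataset.

Section 3 produces pilot estimates $\tilde x_i$, rank-$d$ projections $\hat\Pi_i$, and a copy $y^0$ of the data whose noise is independent of both. For $\mu>0$, let $\tilde e_i$ be the unit vector along $\tilde x_i^{\,b}-\tilde x_i$, which estimates the direction of the orbit. With $\Delta=(\tilde x_a-\tilde x_i)/h$, define the affinities

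$$
W_{ia}=\chi\big(\langle\tilde e_i,\Delta\rangle,\ |\Delta-\langle\tilde e_i,\Delta\rangle\tilde e_i|\big).\tag{13}
$$

For $\mu=0$ the kernel is radial, and $W_{ia}$ is its value at radius $|\Delta|$. The normalized steerable graph Laplacian and the estimator are

$$
(\mathcal Ly)_i=y_i-\frac{\sum_{a\in\Gamma}W_{ia}\,y_a}{\sum_{a\in\Gamma}W_{ia}},\qquad
\hat x_i=y_i^0-(I-\hat\Pi_i)(\mathcal Ly^0)_i .\tag{14}
$$

**Theorem 3.** *Under (5), for every fixed $\varepsilon\in(0,1)$, Algorithms 1 and 2 below run in time polynomial in $N$, $D$ and $V$, and their output satisfies*

$$\sup_{P\in\mathcal F(V,\mu)}\frac1N\sum_i\mathbb E|\hat x_i-x_i|^2\le(1+C_0\varepsilon+o(1))\,(d\sigma^2+\mathcal E).$$

The proof is in Section 4.2.

In case (i) of Corollary 2, the optimal frequency response has the form $(1-|\zeta|^2/\lambda_c)_+$. It decreases linearly in the Laplace–Beltrami eigenvalue, whereas the filter of [14] is a sharp cutoff. In case (ii), the same response serves all the angular frequencies present in the images.

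## 3 Summary of the algorithms and their cost

**Algorithm 1 (pilot estimates).** Let $T=\lceil\log_2(NV/h)\rceil$.

1. Set $\sigma_0^2=(1+\varepsilon)\sigma^2$, and $\sigma_s^2=(2T+2)(1+\varepsilon)\sigma^2/\varepsilon$ for $1\le s\le2T+2$. Draw independent $g_i^s\sim N(0,\sigma_s^2I)$ and form the copies
$$y_i^s=y_i+g_i^s-\sum_{s'=0}^{2T+2}\frac{\sigma^2}{\sigma_{s'}^2}\,g_i^{s'}.$$
2. For $t=T,T-1,\dots,0$, put $r=2^th$ and take two unused copies $y',y''$ other than $y^0$. Do the following for all $i$ in parallel.
   * Let $S=\Gamma$ if $t=T$, and $S=\{a:|\tilde x_a-\tilde x_i|\le3r\}$ otherwise.
   * Let $\bar y$ be the mean of $\{y_a'\}_{a\in S}$. Let $\hat\Pi_i$ project onto their leading $k$ principal directions if $t\ge1$, and onto the leading $d$ if $t=0$. The constant $k=k(A)$ is specified in Appendix C. If the requested rank exceeds $D$, take $\hat\Pi_i=I$.
   * Set the new $\tilde x_i$ to $\bar y+\hat\Pi_i(y_i''-\bar y)$.

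**Algorithm 2 (filtering).**

1. Compute (13) and (14). If a denominator vanishes, set $\hat x_i=y_i$.
2. Project $\hat x_i$ onto the ball of radius $\sigma ND$ around $y_i$.

Since $\sum_s\sigma_s^{-2}=\sigma^{-2}$, a covariance computation shows that the vectors $y_i^s-x_i$ are independent, with laws $N(0,\sigma_s^2I)$.

For large $N$ we have $n\ge1$, hence $h\ge1/N$. So $T=O(L)$, and $K$ is polynomial in $N,D,V$. The cost is dominated by $N(T+1)$ singular value decompositions of matrices of size at most $NK\times D$. We have made no attempt to minimize $K$.

**Remark 2.** One more copy $Y'$ can be used to choose parameters from the data. Among $e^{O(L)}$ candidate outputs $\hat X_c$, pick the one closest to $Y'$ in Frobenius norm. Expanding the squares gives

$$\|\hat X_{\hat c}-X\|_F\le\min_c\|\hat X_c-X\|_F+2G,$$

where $G$ is the largest component of $Y'-X$ along a difference of two candidates. Since $\mathbb EG^2=O(L^2\sigma^2)=o(N\sigma^2)$, the selection has no first-order cost.

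## 4 Analysis of the estimator

By (5) and the choice of $h$,

$$
\sigma\le Ch^2,\qquad \mathsf v(h)\le h^4,\qquad L^2h\to0,\qquad n/L^3\to\infty.\tag{15}
$$

### 4.1 Noise robustness of the pilot estimates

Let $\Pi_x$ denote the projection onto the tangent space $T_x$ of $\mathcal M$ at $x$.

**Proposition 4.** *For large $N$, with probability at least $1-e^{-10L}$, the output of Algorithm 1 satisfies*

$$
\max_i|\tilde x_i-x_i|\le CLh^2,\qquad\max_i\|(I-\hat\Pi_i)\Pi_{x_i}\|\le CLh .\tag{16}
$$

The proof is in Appendix C. At every scale, a ball of $\mathcal M$ is close to an affine space of bounded dimension. PCA finds that space by pooling all the images in the ball, so raw pairwise distances are never used.

### 4.2 Performance of the filter

**Proposition 5.** *For every $i$,*

$$
\mathbb E|\hat x_i-x_i|^2\le(1+\varepsilon)d\sigma^2+h^4\big[(1+\varepsilon)|\Lambda|^{1/2}+C_0\varepsilon\big]^2+(1+\varepsilon)\,\mathsf v(h)\!\int\!\hat\chi^2d\nu_h+o(h^4).\tag{17}
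$$

The three main terms are the tangential noise, the bias due to curvature, and the noise left after averaging. The proof is in Appendix D.

*Proof of Theorem 3.* By Lemma 7, $1/C_0\le\Phi(\nu_{h_*})\le C_0$, and so $|\Lambda|\le C_0$ by (10). If $h=h_*$, then $\mathsf v(h)=h^4$. By (10)–(12), the second and third terms of (17) then sum to at most

$$h_*^4(\Phi(\nu_{h_*})+C_0\varepsilon)\le(1+C_0\varepsilon)\mathcal E.$$

If $h>h_*$, then $h^4=\varepsilon\sigma^2/C_\chi$, and these two terms sum to at most $C_0\varepsilon\sigma^2$. The running time was bounded in Section 3. ∎

## 5 Example: images on a polar grid

Take images with $\ell_0$ rings and $2M+1$ angles, so that $\ell_m=\ell_0$ for $|m|\le M$. Let $d=3$, the dimension of the set of projections of a molecule. When $M$ is far above or far below $\mu/h_*$, Corollary 2 gives, respectively,

$$
\mathcal R\sim3\sigma^2+\frac{35}3\Big(\frac{\sigma^2\ell_0V}{175\pi^2N}\Big)^{4/7},\qquad
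\mathcal R\sim3\sigma^2+\frac12\Big(\frac{\sigma^2DV}{2\pi^2\mu N}\Big)^{2/3}.
$$

As the dataset grows, the exponent changes from $4/7$ to $2/3$. These are the limits under the manifold model alone. Actual cryo-EM images have further tomographic structure, which this model ignores.

In the experiments of [14], the Wiener filter nearly stopped improving with $N$, while the Laplacian filter continued to improve. The next proposition, proved in Appendix F, gives a matching separation.

**Proposition 6.** *Let $\mu=0$, and suppose that $t=(\sigma^2V)^{1/(d+4)}\to0$ and $t^4=o(\sigma^2\ell_0)$. Then there is $P\in\mathcal F(V,0)$ for which every affine rule $\hat x_i=By_i+z$, with $B$ and $z$ chosen with knowledge of $P$, has risk at least $c(\sigma^2V)^{4/(d+4)}$.*

This bound does not depend on $N$. It has the order of $\mathcal E$ at $N=\ell_0$.

## 6 Conclusions and discussion

We determined the first-order minimax risk of de-noising a rotationally-invariant manifold, and showed that a steerable graph Laplacian attains it. The estimator differs from that of [14] in three ways. Its affinities come from a multiscale pilot, its kernel solves (6), and it acts only in the normal directions.

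Several questions remain. For bounded $R_0$, the two sides of (7) differ by a factor of up to $1-R_0^{-2}$, because a closed manifold must spend some curvature on closing up. The doubling condition (A3) is needed only for the pilot. Without it, a large manifold can resemble a mixture with many unrelated centres, for which there is evidence of computational hardness [6]. Finally, our proofs require white Gaussian noise of known variance, and we have not tested the algorithms numerically.

## Appendix A. The variational problem

Let $\mathcal N$ be the closure, in the vague topology, of the set of measures $\beta(\zeta_1)\,d\zeta/(2\pi)^d$, where $\beta\ge0$ is even, non-increasing on $[0,\infty)$, and $\int_{-1}^1\beta=2$. Every unit interval has $\beta$-mass at most $2$. Hence $\mathcal N$ is compact. It contains every $\nu_h$ and does not contain $0$.

**Lemma 7.** *For $\nu\in\mathcal N$,*

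$$
\Phi(\nu)=\sup\Big\{\int\frac{\psi}{1+\psi}\,d\nu:\ 0\le\psi\in C_c(\mathbb R^d),\ \ \sup_{|v|=1}\int\psi(\zeta)\,(v\cdot\zeta)^4d\nu\le1\Big\}.\tag{18}
$$

*The function $\Phi$ is continuous and positive on $\mathcal N$. The choice (10) can be made from a finite list, with the stated positivity and invariance.*

*Proof.* The right side of (18) is a concave program with a constraint in $C(\mathbb S^{d-1})$, and $\psi=0$ is strictly feasible. By Lagrange duality [17, §8.6], its value is

$$\inf_\Lambda\Big\{|\Lambda|+\sup_{\psi}\int\Big(\frac\psi{1+\psi}-Q_\Lambda\psi\Big)d\nu\Big\}.$$

The integrand increases in $\psi$ up to $\psi=(Q_\Lambda^{-1/2}-1)_+$, where it equals $(1-\sqrt{Q_\Lambda})_+^2$. Approximating this maximizer from below by functions in $C_c$ proves (18). A uniform $\Lambda$ shows that the value is finite, and a small $\psi$ shows that it is positive.

Adding a small uniform measure to $\Lambda$, we may restrict (9) to measures with $Q_\Lambda>0$ away from the origin. For these, the objective is continuous in $\nu$, so $\Phi$ is upper semicontinuous. A strictly feasible $\psi$ in (18) remains feasible for nearby $\nu$, so $\Phi$ is also lower semicontinuous.

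The objective in (9) is convex in $\Lambda$. We may therefore average $\Lambda$ over $O(1)\times O(d-1)$, or over $O(d)$ when $\nu$ is a multiple of Lebesgue measure. The finite list now follows from compactness. ∎

In particular, $\mathcal E=h_*^4\Phi(\nu_{h_*})\asymp h_*^4$.

*Proof of Corollary 2.* The average of $(v\cdot\zeta)^4$ over $\mathbb S^{q-1}$ is $3|\zeta|^4/(q(q+2))$. So the uniform measure of mass $q(q+2)t^4/3$ has $Q=t^4|\zeta|^4$. For $\nu=\alpha\,d\zeta/(2\pi)^q$ on $\mathbb R^q$, the objective in (9) becomes

$$\frac{q(q+2)}3t^4+\frac{8\,\omega_q\,\alpha\,t^{-q}}{(2\pi)^q(q+2)(q+4)}.$$

Its minimum over $t$ is $\mathsf c_q\alpha^{4/(q+4)}$.

In case (i), $\nu_{h_*}\to d\zeta/(2\pi)^d$ and $h_*^{d+4}\sim\sigma^2\ell_0V/N$. Take $q=d$ and $\alpha=1$, and use the continuity of $\Phi$.

In case (ii), $h_*^{d+3}=\sigma^2DV/(2\mu N)$ for large $N$, and $\nu_{h_*}$ converges to $\pi^{-1}(2\pi)^{-(d-1)}$ times Lebesgue measure on $\{\zeta_1=0\}$. Among invariant $\Lambda$ of a given mass, $Q_\Lambda$ is largest on this hyperplane when $\Lambda$ is uniform on the equator $\{v_1=0\}$. Take $q=d-1$ and $\alpha=1/\pi$. ∎

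## Appendix B. Local geometry, sampling and noise

### B.1 Local geometry

By [7, Theorem 4.18], the reach is at least $1$ if and only if

$$
|(I-\Pi_x)(z-x)|\le|z-x|^2/2\qquad\text{for all }x,z\in\mathcal M.\tag{19}
$$

We use the following standard consequences [1, 18]. The second fundamental form $\mathrm{II}$ has norm at most $1$. There is an absolute $r_0>0$ such that $B(x,r_0)$ lies in a graph $\{x+u+\phi_x(u):u\in T_x,\ |u|\le r_0\}\subset\mathcal M$, where $\phi_x$ takes values in $T_x^\perp$ and, for unit $v$,

$$
|\phi_x(u)|\le C_0|u|^2,\qquad\|d\phi_x(u)\|\le C_0|u|,\qquad|\partial_v^2\phi_x(u)|\le1+C_0|u|.\tag{20}
$$

The last bound holds because the component of $\partial_v^2\phi_x(u)$ normal to $\mathcal M$ is $\mathrm{II}(X,X)$, with $X=v+d\phi_x(u)v$.

In these coordinates, $P$ has density $p(x)(1+O(|u|))$. Hence $P(B(x,r))\asymp p(x)r^d\ge r^d/V$ for $r\le r_0$. By connectedness, $\operatorname{diam}\mathcal M\le CV$.

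Now let $\mu>0$. The field $X(z)=Jz$ is a Killing field on $\mathcal M$, so it is a Jacobi field along every unit-speed geodesic $\gamma$. The curvature tensor is bounded by the Gauss equation. Thus $X$ and its second covariant derivative along $\gamma$ are $O(\mu)$, and therefore so is the first. The normal part of the ordinary derivative is $\mathrm{II}(\gamma',X)=O(\mu)$. It follows that $|Jz-Jx|\le C\mu|z-x|$ on $B(x,r_0)$. Integrating along an orbit gives

$$
z^s=z+sJx+O(h^2)\qquad\text{whenever } z\in\mathcal M,\ |z-x|=O(h),\ |s|=O(b).\tag{21}
$$

By (A4), two rotations of a point of $\mathcal M$ that lie within $O(h)$ of each other differ by an angle $O(b)$.

### B.2 Sampling

Let $P_N$ be the empirical measure of $\{x_a\}_{a\in\Gamma}$. We call an event *likely* if its probability is at least $1-e^{-20L}$. Only $O(NL)$ such events are used below.

**Lemma 8.** *Let $r\ge h/2$, and write $\pi_r(x)=P(B(x,r))$.*

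*(a) For all $x,z\in\mathcal M$, at most $CK(N/n)\pi_r(x)$ grid rotations of $z$ lie in $B(x,r)$. Also, $b\le C(N/n)\pi_r(x)$.*

*(b) Let $f$ be a vector-valued function that depends on the sample only through $x_i$, satisfies $|f|\le1$, and vanishes outside $B(x_i,r)$. Then it is likely that $|P_Nf-Pf|\le C\sqrt{L/n}\,\pi_r(x_i)$.*

*Proof.* (a) Take a maximal $h$-separated subset of $B(x,r)$. The open balls of radius $h/2$ around its points are disjoint and lie in $B(x,2r)$. So it has at least one and at most $CVh^{-d}\pi_r(x)$ points. Each ball of radius $h$ contains at most $CKb$ grid rotations of $z$. Both claims follow, since $bVh^{-d}=N/n$.

(b) Condition on $x_i$, and let $\bar f(z)$ be the average of $f$ over the grid rotations of $z$. Then $P_Nf=N^{-1}\sum_j\bar f(x_j)$, and $|\bar f|\le C(N/n)\pi_r$ by (a). The invariance of $P$ gives $P\bar f=Pf$ and $P|\bar f|\le\pi_r$. Hence $P|\bar f|^2\le C(N/n)\pi_r^2$. Bernstein's inequality in Hilbert space [19] bounds the deviation of the terms $j\ne i$ by $C\pi_r(\sqrt{L/n}+L/n)$. The term $j=i$ contributes $O(\pi_r/n)$. ∎

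Let $g$ be a function on $T_{x_i}$ with bounded values and bounded support. We read $g(u/h)$ as a function on the graph (20), extended by zero. By Lemma 8, it is likely that

$$
P_N\,g(u/h)=p(x_i)h^d\Big(\int g+O(\delta)\Big),\qquad\delta:=\sqrt{L/n}+Lh.\tag{22}
$$

Note that $L\delta\to0$, by (15).

### B.3 Rotated copies of the noise

For a real function $w$ on the grid of angles, define

$$\mathcal V(w)=\mathbb E\Big|\sum_\varphi w(\varphi)\eta^\varphi\Big|^2=\sum_m\ell_m\Big|\sum_\varphi w(\varphi)e^{\imath m\varphi}\Big|^2.$$

Since $K>2M$, Parseval's identity gives $\mathcal V(w)\le K\ell_0\|w\|_2^2$. Moreover, if $w$ is supported on $s$ angles, then

$$
\mathcal V(w)\le CD_h(s+Kb)\|w\|_2^2.\tag{23}
$$

For $\mu=0$ this follows from the previous bound. For $\mu>0$, the frequencies $|m|\le\mu/h$ have total multiplicity at most $4D_h$, and we apply Cauchy–Schwarz to them. The other frequencies have $\ell_m\le\bar\ell(\mu/h)=bD_h$, and we apply Parseval's identity.

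## Appendix C. Proof of Proposition 4

### C.1 One round

Fix $i$ and a round with radius $r$. Suppose that this is the first round, or that all current errors are at most $r$. Then $S$ contains every $a$ with $x_a\in B(x_i,r)$, and only indices with $x_a\in B(x_i,5r)$. In the first round this holds because $r\ge NV\ge\operatorname{diam}\mathcal M$.

By Lemma 8(b), we may assume that $P_N(B)/P(B)\in[\frac12,2]$ for the balls around $x_i$ of radii $r/4$, $r$ and $8r$.

Condition on the clean data and on the earlier rounds. The noise in $\{y_a'\}_{a\in S}$ forms a Gaussian matrix $\sigma_1Z$ of size $|S|\times D$, with $\mathbb EZ^{\mathsf T}Z=|S|I$. The matrix $\mathbb EZZ^{\mathsf T}$ has one diagonal block for each image, whose quadratic form is $\mathcal V$. By (23) and Lemma 8(a), its norm is at most $C|S|D_h/n$.

The bound for Gaussian matrix series [26, Theorem 1.5] states that $\mathbb P(\|Z\|\ge s)\le(|S|+D)e^{-s^2/2v}$, where $v$ is the larger of these two norms. Since $\sigma_1^2\le CL\sigma^2$ and $|S|\le e^{CL}$, it is likely that

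$$
\sigma_1\|Z\|/\sqrt{|S|}\le CL\sigma\sqrt{1+D_h/n}\le CLh^2 .\tag{24}
$$

Let $\rho(z)=(I-\hat\Pi_i)(z-\bar y)$. Suppose that all $x_a$, $a\in S$, lie within distance $\alpha$ of an affine space whose dimension is at most the rank of $\hat\Pi_i$. By Weyl's inequality and (24), the matrix with rows $\rho(y_a')$ has norm at most $\sqrt{|S|}(\alpha+CLh^2)$. Subtracting the noise once more, we get for every unit vector $e$

$$
\Big(\frac1{|S|}\sum_{a\in S}\langle e,\rho(x_a)\rangle^2\Big)^{1/2}\le\alpha+CLh^2.\tag{25}
$$

The new error is $-\rho(x_i)+\hat\Pi_i(y_i''-x_i)$. The projection $\hat\Pi_i$ has bounded rank and is independent of the noise in $y_i''$. So it is likely that the second term has norm at most $C\sigma_1\sqrt L\le CLh^2$.

### C.2 The rounds with $t\ge1$

By (A3), $B(x_i,5r)$ is covered by $k=k(A)$ balls of radius $\alpha=A^{-5/2}r/16$. This defines $k$, and (25) holds with this $\alpha$.

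The indices with $x_a\in B(x_i,r/4)$ form a fraction at least $A^{-5}/4$ of $S$. We average over them, and use Cauchy–Schwarz and the fact that $\rho$ is $1$-Lipschitz:

$$|\rho(x_i)|\le r/4+2A^{5/2}(\alpha+CLh^2)\le3r/8+CLh^2.$$

Since $r\ge h$ and $Lh\to0$, the new error is at most $r/2$. By induction, all errors are at most $h$ when the last round starts.

### C.3 The last round

Now $r=h$. By (19), (25) holds for the tangent plane at $x_i$, with $\alpha=25h^2/2$. Let $u_a=\Pi_{x_i}(x_a-x_i)$, and consider the affine function $l(u)=\langle e,\rho(x_i+u)\rangle$ on $T_{x_i}$. The root mean square of $l(u_a)$ over $S$ is at most $CLh^2$.

Apply (22) to $g(u)=\mathbf 1_{|u|\le1/2}\,(1,u)(1,u)^{\mathsf T}$, whose integral is positive definite. It shows that the same root mean square is at least $c(|l(0)|+h|\nabla l|)$. Taking the supremum over $e$ gives $|\rho(x_i)|\le CLh^2$ and $\|(I-\hat\Pi_i)\Pi_{x_i}\|\le CLh$. A union bound over $i$ and the rounds completes the proof. ∎

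## Appendix D. Proof of Proposition 5

### D.1 Decomposition of the error

Fix $i$, and write $x=x_i$, $p=p(x)$ and $W_a=W_{ia}$. We work on the event that (16) and the instances of (22) used below hold. This event does not involve the noise in $y^0$.

The final projection in Algorithm 2 keeps the error below $\sigma(ND+|\eta_i|)$, and does not increase it when $|\eta_i|\le ND$. So all exceptional events contribute $o(\sigma^2)=o(h^4)$ to the risk, and it suffices to analyze (14).

If $\mu>0$, let $\lambda=|Jx|$ and $e=Jx/\lambda$, and identify $T_x$ with $\mathbb R^d$ so that $e$ is the first axis. By (16) and (21), $|\tilde e_i-e|=O(Lh)$. Choose $C_1$ so that $\chi$ is supported in $|u|\le C_1-1$. By (16) and (20), $W_a=0$ unless $x_a\in B(x,C_1h)$, and on that ball

$$
W_a=\chi(u_a/h)+O(Lh).\tag{26}
$$

Put $w_a=W_a/\sum_{a'}W_{a'}$ and $\mathcal B(x)=\int\chi(v)\phi_x(hv)\,dv$, so that $|\mathcal B|=O(h^2)$. Since $\chi$ is even, (22) gives

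$$
\sum_aW_a=NKph^d(1+O(\delta)),\qquad\sum_aw_au_a=O(\delta h),\qquad\sum_aw_a\phi_x(u_a)=\mathcal B(x)+O(\delta h^2).\tag{27}
$$

The error of (14) is the orthogonal sum

$$\hat\Pi_i(y_i^0-x)+(I-\hat\Pi_i)\sum_aw_a(y_a^0-x).$$

By (16) and (27), $(I-\hat\Pi_i)\sum_a w_au_a=O(L\delta h^2)=o(h^2)$. Averaging over the noise in $y^0$, the squared error is therefore at most

$$
d\sigma_0^2+|\mathcal B(x)|^2+\sigma_0^2\sum_j\mathcal V\big(w_{(j,\cdot)}\big)+o(h^4).\tag{28}
$$

### D.2 The bias term

We begin with a Euclidean estimate. Let $U_\varrho$ be the ball of radius $\varrho$ around the origin of $\mathbb R^d$.

**Lemma 9.** *There is $\varrho'$, depending only on $d$ and $\varepsilon$, with the following property. Let $\phi:\mathbb R^d\to\mathbb R^D$ be smooth and compactly supported. Suppose that for all unit $v$, $|\partial_v^2\phi|\le\kappa_0$ everywhere and $|\partial_v^2\phi|\le\kappa$ on $U_{\varrho+\varrho'}$. Then*

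$$\|\phi-\chi*\phi\|_{L^2(U_\varrho)}\le(1+\varepsilon)\kappa|\Lambda|^{1/2}|U_{\varrho+\varrho'}|^{1/2}+2\varepsilon\kappa_0|U_\varrho|^{1/2}.$$

*Proof.* The function $\chi-\chi_0$ is even and has integral zero. By Taylor's formula and (12), $|(\chi-\chi_0)*\phi|\le\varepsilon\kappa_0$ everywhere.

Set $m_v(\zeta)=-(v\cdot\zeta)^2(1-\hat\chi_0(\zeta))/Q(\zeta)$. This function is smooth, vanishes near the origin, and is homogeneous of degree $-2$ for large $\zeta$. A dyadic decomposition shows that it is the Fourier transform of some $k_v\in L^1$. All $k_v$ lie in a bounded subset of a finite-dimensional space. Taking Fourier transforms, we see that

$$\phi-\chi_0*\phi=\int k_v*\partial_v^2\phi\ d\Lambda(v).$$

Choose $\varrho'$ so that $\int\!\int_{|u|>\varrho'}|k_v|\,du\,d\Lambda\le\varepsilon$. On $U_\varrho$, the part of $\partial_v^2\phi$ outside $U_{\varrho+\varrho'}$ contributes at most $\varepsilon\kappa_0$ pointwise.

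Let $f_v$ be the part inside. By (11), $\int m_v^2\,d\Lambda=(1-\hat\chi_0)^2/Q\le(1+\varepsilon)^2$. Plancherel's theorem and Cauchy–Schwarz in $v$ now give

$$\Big\|\int k_v*f_v\,d\Lambda\Big\|_2^2\le(1+\varepsilon)^2\int\|f_v\|_2^2\,d\Lambda\le(1+\varepsilon)^2\kappa^2|\Lambda|\,|U_{\varrho+\varrho'}|.\qquad∎$$

To transfer the lemma to $\mathcal M$, fix $\varrho$. Let $z\in\mathcal M$ and $x=z+u+\phi_z(u)$, with $|u|\le\varrho h$. Until we let $\varrho\to\infty$, constants may depend on $\varrho$.

We have $\|\Pi_x-\Pi_z\|=O(h)$. By Section B.1, when $\mu>0$ the orbit directions at $x$ and $z$ also differ by $O(h)$. So there is an isometry $\mathsf O:T_x\to T_z$ that matches the first axes and moves unit vectors by $O(h)$.

For $v\in T_x$ with $|v|=O(h)$, the point $x+v+\phi_x(v)$ has coordinate $u+\tilde v$ in the chart at $z$, where $\tilde v=\mathsf Ov+O(h^2)$. Since $\tilde v+d\phi_z(u)\tilde v\in T_x$,

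$$\phi_x(v)=(I-\Pi_x)\big[\phi_z(u+\tilde v)-\phi_z(u)-d\phi_z(u)\tilde v\big].$$

The bracket is $O(h^2)$, is orthogonal to $T_z$, and is $O(h)$-Lipschitz in $\tilde v$. Hence

$$\phi_x(v)=\phi_z(u+\mathsf Ov)-\phi_z(u)-d\phi_z(u)\mathsf Ov+O(h^3).$$

Let $\phi(\cdot)=h^{-2}\phi_z(h\,\cdot)$, where $\phi_z$ is first multiplied by a fixed smooth cutoff at scale $r_0$. Integrating the last display against the kernel gives

$$\mathcal B(x)=h^2(\chi*\phi-\phi)(u/h)+O(h^3).$$

By (20), Lemma 9 applies with $\kappa_0=C_0$ and $\kappa=1+o(1)$. It yields

$$\int_{B(z,\varrho h)}|\mathcal B|^2dP\le p(z)\,\omega_d(\varrho h)^d\,h^4\Big[(1+\varepsilon)|\Lambda|^{1/2}(1+\varrho'/\varrho)^{d/2}+C_0\varepsilon+o(1)\Big]^2.$$

Integrate over $z$ with respect to volume. By Fubini's theorem, the left side becomes $(1+o(1))\,\omega_d(\varrho h)^d\int|\mathcal B|^2dP$, and on the right $\int p=1$. Letting $\varrho\to\infty$ after $N\to\infty$, we obtain

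$$
\int|\mathcal B|^2dP\le h^4\big[(1+\varepsilon)|\Lambda|^{1/2}+C_0\varepsilon\big]^2+o(h^4).\tag{29}
$$

### D.3 The variance term

We claim that

$$
\sum_j\mathcal V\big(w_{(j,\cdot)}\big)\le\frac{\bar\ell(\mu/h)}{Nph^d}\Big(\int\hat\chi^2d\nu_h+o(1)\Big).\tag{30}
$$

For $\mu=0$, this follows from $\mathcal V(w)\le K\ell_0\|w\|_2^2$ together with (22), (26), (27) and Plancherel's theorem.

Let $\mu>0$. Call an image $j$ *active* if $x_a\in B(x,C_1h)$ for some $a=(j,\varphi_j)$, and put $v_j=u_a/h$ for one such $a$. An active image has at least $cKb$ grid rotations in $B(x,2C_1h)$. So there are $O(Nph^d/b)$ active images. By (21), (26) and (A4), for grid angles $|s|\le\pi$,

$$W_{(j,\varphi_j+s)}=\chi(v_j+s\lambda e/h)+O(Lh)\,\mathbf 1_{|s|\le Cb}.$$

The function $\mathcal V^{1/2}$ is a seminorm. By (23), the second term has seminorm $o(Kb\sqrt{D_h})$.

Let $\tilde\chi$ be the Fourier transform of $\chi$ in its first variable, and let $v_j'$ denote the last $d-1$ coordinates of $v_j$. Comparing the sum with an integral, we get for $|m|\le M$

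$$\frac1K\Big|\sum_s\chi(v_j+s\lambda e/h)e^{\imath ms}\Big|=\frac h{2\pi\lambda}\,\big|\tilde\chi(hm/\lambda,v_j')\big|+O(D/K).$$

The error is $O(b/(ND))$, and $D_h\ge1$. Therefore

$$
\mathcal V\big(W_{(j,\cdot)}\big)=\Big(\frac{Kh}{2\pi\lambda}\Big)^2\big(G(v_j')+o(D_h)\big),\qquad G(v')=\sum_m\ell_m|\tilde\chi(hm/\lambda,v')|^2.\tag{31}
$$

Here $G/D_h$ is uniformly bounded and Lipschitz. Indeed, $\tilde\chi$ and its derivatives decay rapidly, $\lambda\le A\mu$, and every interval of frequencies of length $\mu/h$ has total multiplicity $O(D_h)$.

To sum (31) over $j$, take a smooth probability density $g_0$ supported on $[-\frac12,\frac12]$, and let $g(u)=g_0(u_1)G(u')$. Only active images contribute to $P_N\,g(u/h)$. For each of them, (21) gives

$$\frac1K\sum_\varphi g(u_{(j,\varphi)}/h)=\frac h{2\pi\lambda}\big(G(v_j')+o(D_h)\big).$$

Applying (22) to $g/D_h$, we find

$$\frac h{2\pi\lambda}\sum_{j\text{ active}}G(v_j')=Nph^d\Big(\int G+o(D_h)\Big).$$

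With (27) and (31), this gives

$$\sum_j\mathcal V\big(w_{(j,\cdot)}\big)=\frac1{Nph^d}\Big(\frac h{2\pi\lambda}\int G+o\big(\bar\ell(\mu/h)\big)\Big).$$

Finally, apply Plancherel's theorem in $v'$ and replace the sum over $m$, whose step is $h/\lambda\to0$, by an integral:

$$\frac h{2\pi\lambda}\int G=\int\hat\chi(\zeta)^2\,\ell(\lambda\zeta_1/h)\frac{d\zeta}{(2\pi)^d}+o\big(\bar\ell(\mu/h)\big).$$

Since $\lambda\ge\mu$, we have $\ell(\lambda\zeta_1/h)\le\ell(\mu\zeta_1/h)$. This proves (30).

Substituting (29) and (30) into (28), and using $p\ge1/V$, we obtain (17). ∎

## Appendix E. Proof of the lower bound in Theorem 1

### E.1 Graphs over a flat torus

Let $\delta_0\to0$ be positive. We take a product $\mathbb T$ of $d$ circles, of total volume $(1-\delta_0)V$, with its standard isometric embedding $\iota$ into $2d$ coordinates of $\mathbb R^D$.

* If $\mu=0$, all circles have the same radius $R$ and lie in $\ker J$. We denote points of $\mathbb T$ by $u=z$, and let $H$ be the orthogonal complement of the $2d$ coordinates within $\ker J$.
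* If $\mu>0$, the first circle is an orbit of radius $\mu$ in a plane of angular frequency $\pm1$. The others have radius $R$ and lie in $\ker J$. We write $u=(s,z)$, with $s$ the arc length on the first circle, and let $H$ be the orthogonal complement of the $2d$ coordinates in $\mathbb R^D$.

All radii are at least $R_1=(1-\delta_0)R_0$, which is at least $2$ for large $N$.

**Lemma 10.** *Let $F:\mathbb T\to H$ be smooth. If $\mu>0$, assume that $F(s+\mu\varphi,z)=F(s,z)^\varphi$. Suppose that for all $u$ and all unit $v$,*

$$
|\partial_vF(u)|\le C\delta_0,\qquad|\partial_v^2F(u)|^2\le1-R_1^{-2}.\tag{32}
$$

*Then, for large $N$, the image of the uniform distribution under $X=\iota+F$ belongs to $\mathcal F(V,\mu)$.*

*Proof.* We have $|\partial_vX|\ge1$ and $|\partial_v^2X|^2\le R_1^{-2}+|\partial_v^2F|^2\le1$. So the geodesics of $\mathcal M=X(\mathbb T)$ have curvature at most $1$.

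Inequality (19) is trivial for two points at distance at least $2$. Let $x,x'\in\mathcal M$ be at distance less than $2$. Since all radii are at least $2$, their preimages are at flat distance at most $2\pi/3$. So $x$ and $x'$ are joined by a geodesic $\gamma$ of length less than $\pi$.

For a unit normal $\mathsf n$ at $x=\gamma(0)$, put $g=(|\gamma-x-\mathsf n|^2-1)/2$. Then $g(0)=g'(0)=0$ and

$$g''\ge1-|\gamma-x-\mathsf n|\ge-g.$$

Hence $g(t)=\int_0^t\sin(t-t')\,(g''+g)(t')\,dt'\ge0$ along $\gamma$. At $x'$ this says $\langle x'-x,\mathsf n\rangle\le|x'-x|^2/2$, which is (19). So (A1) holds.

The density is $[(1-\delta_0)V]^{-1}\det(I+dF^{\mathsf T}dF)^{-1/2}$. The determinant is $1+O(\delta_0^2)$ and has gradient $O(\delta_0)$, which gives (A2). The map $X$ distorts flat distances by a factor in $[2/\pi,2]$, which gives (A3) with a constant depending only on $d$. Rotation invariance is clear. For $\mu>0$, rotation by $\varphi$ is translation of $s$ by $\mu\varphi$, which gives (A4). ∎

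### E.2 A least favourable prior

For the rest of this appendix, $h=\delta_0=h_*$. It suffices to argue along subsequences. We may therefore assume that $\nu_h\to\nu\in\mathcal N$, and that either $h^2/\sigma\to0$ or $\sigma\le Ch^2$. Constants may now depend on the subsequence.

In the first case $\mathcal E=o(\sigma^2)$. We take $F=0$, and Section E.3 alone gives the bound. So assume $\sigma\le Ch^2$. Then $D_h=nh^4/\sigma^2\to\infty$.

By Lemma 7, there is $\psi_0\ge0$ in $C_c$ with

$$\sup_{|v|=1}\int\psi_0(\zeta)\,(v\cdot\zeta)^4d\nu<1,\qquad\int\frac{\psi_0}{1+\psi_0}\,d\nu\ge(1-\varepsilon)\Phi(\nu).$$

By concavity, we may take $\psi_0$ even in each coordinate. Put $\psi=(1-R_0^{-2})\psi_0$.

Let $\{e_\xi\}$ be the real trigonometric basis in the variable $z$, orthonormal for the uniform distribution. It is indexed by $\xi\in R^{-1}\mathbb Z^{\dim z}$, with a cosine and a sine for each pair $\pm\xi$. Write $\zeta=(m/\mu,\xi)$ if $\mu>0$. If $\mu=0$, only $m=0$ occurs and $\zeta=\xi$.

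Let $\Psi_\xi$ act on the part of $H$ of angular frequency $\pm m$ as multiplication by $\psi(h\zeta)$. With independent standard Gaussian vectors $\vartheta_\xi\in H$, set

$$f(z)=\frac\sigma{\sqrt N}\sum_\xi e_\xi(z)\,\Psi_\xi^{1/2}\vartheta_\xi.$$

Take $F=f$ if $\mu=0$, and $F(s,z)=e^{sJ/\mu}f(z)$ if $\mu>0$. Only indices with $|\xi|\le C/h$ contribute, and their number $k_0$ is at most $CN/n$.

Let $\ell_m'$ be the angular multiplicities of $H$. For $g\in C_c(\mathbb R^d)$, a Riemann sum approximation gives

$$
\frac{\sigma^2}N\sum_{m,\xi}\ell_m'\,g(h\zeta)=\mathsf v(h)\Big(\int g\,d\nu_h+o(1)\Big)=h^4\Big(\int g\,d\nu+o(1)\Big).\tag{33}
$$

The removal of the $2d$ torus coordinates is absorbed in the error, because $D_h\to\infty$.

For $j=1,2$, the vector $\partial_v^jF(u)$ is Gaussian. Its covariance has the eigenvalues

$$\frac{\sigma^2}N\sum_\xi\psi(h\zeta)(v\cdot\zeta)^{2j}\le\frac{C\sigma^2h^{-2j}}n\le\frac{Ch^{4-2j}}n,$$

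with multiplicities $\ell_m'$. By (33), the trace is $O(h^2)$ for $j=1$. For $j=2$ it is at most $1-R_0^{-2}-c$ for large $N$, uniformly in $v$.

By Gaussian concentration, $|\partial_v^jF(u)|$ exceeds the square root of the trace by more than $C'h^{2-j}\sqrt{L/n}$ with probability at most $e^{-cC'^2L}$. With probability tending to one, all derivatives of $F$ of order at most three are bounded by $e^{CL}$. Take a union bound over a sufficiently fine net of $\mathbb T\times\mathbb S^{d-1}$ with $e^{O(L)}$ points, and choose $C'$ large. Since $L/n\to0$, the event $\mathcal G$ that (32) holds has probability $1-o(1)$.

Now draw $u_1,\dots,u_N$ uniformly from $\mathbb T$, independently of $F$, and let $x_i=\iota(u_i)+F(u_i)$. For any estimator, let $\mathsf L_1$ and $\mathsf L_2$ be its average squared errors in the torus coordinates and in $H$. By Lemma 10, its worst-case risk is at least

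$$
\mathbb E[\mathbf 1_{\mathcal G}\mathsf L_1]+\mathbb E[\mathbf 1_{\mathcal G}\mathsf L_2].\tag{34}
$$

### E.3 The tangential term

Condition on an $F$ that satisfies (32), and on all observations other than $y_i$. Let $\hat\iota$ be the resulting estimator of $\iota(u_i)$, and let $\mathsf r$ be its risk, which we may assume finite. Let $q(u,y)$ be the joint density of $(u_i,y_i)$.

We follow the proof of the van Trees inequality [11]. Integration by parts on $\mathbb T$ gives

$$d+\mathbb E\Big\langle\sum_j\partial_j^2\iota,\ \iota-\hat\iota\Big\rangle=-\mathbb E\sum_j\langle\partial_j\iota,\iota-\hat\iota\rangle\,\partial_j\log q .$$

The vectors $\partial_j\iota$ are orthonormal, $|\sum_j\partial_j^2\iota|\le\sqrt d$, and

$$\mathbb E\sum_j(\partial_j\log q)^2=\sigma^{-2}\,\mathbb E\sum_j|\partial_jX|^2=(1+o(1))\,d/\sigma^2.$$

By Cauchy–Schwarz, $d-\sqrt{d\mathsf r}\le(1+o(1))\sqrt{d\mathsf r}/\sigma$. Since $\sigma\to0$, we get $\mathsf r\ge(1-o(1))d\sigma^2$. Thus the first term of (34) is at least $(1-o(1))d\sigma^2$.

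### E.4 The normal term

We now reveal all $u_i$ to the estimator and work under the Gaussian prior, without conditioning on $\mathcal G$. After the rotations are undone, the task is to estimate $(f(z_i))_{i\le N}$ in white noise of variance $\sigma^2$.

Let $U$ be the $N\times k_0$ matrix with entries $N^{-1/2}e_\xi(z_i)$. Then $\mathbb EU^{\mathsf T}U=I$ and $\sum_\xi e_\xi^2=k_0$. By the matrix Chernoff bound [26, Theorem 1.1], $U^{\mathsf T}U\succeq(1-\varepsilon)I$ except with probability $k_0e^{-\varepsilon^2N/2k_0}=o(1)$.

In an orthonormal basis of $H$ that diagonalizes $J^2$, the coordinates of $f$ are independent. At the sample points, a coordinate of frequency $\pm m$ has prior covariance $\sigma^2\Sigma$, where $\Sigma=U\operatorname{diag}(\psi(h\zeta))_\xi\,U^{\mathsf T}$. Its posterior covariance is $\sigma^2\Sigma(I+\Sigma)^{-1}$.

When $U^{\mathsf T}U\succeq(1-\varepsilon)I$, the ordered eigenvalues of $\Sigma$ dominate the ordered numbers $(1-\varepsilon)\psi(h\zeta)$. Hence the full posterior covariance has norm at most $\sigma^2$ and, by (33), trace

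$$\Theta\ge(1-\varepsilon)\sigma^2\sum_{m,\xi}\ell_m'\frac{\psi(h\zeta)}{1+\psi(h\zeta)}\ge(1-o(1))(1-\varepsilon)^2(1-R_0^{-2})\,N\mathcal E.$$

The squared norm of a centred Gaussian vector with this covariance has mean $\Theta$ and variance at most $2\sigma^2\Theta$. This variance is $o(\Theta^2)$, since $\Theta\ge cN\sigma^2$.

By Anderson's inequality [3], translating a centred Gaussian vector cannot increase the probability that it lies in a centred ball. So, for every estimator, $N\mathsf L_2\ge(1-\varepsilon)\Theta$ with probability $1-o(1)$. Intersecting with $\mathcal G$, we see that the second term of (34) is at least

$$(1-o(1))(1-\varepsilon)^3(1-R_0^{-2})\,\mathcal E.$$

Since $\varepsilon$ is arbitrary, the lower bound in (7) follows. ∎

## Appendix F. Proof of Proposition 6

Use the torus of Section E.1 with $\delta_0=t$. Let $k\asymp Vt^{-d}=t^4/\sigma^2$ be the number of indices with $0<|\xi|\le1/t$. By assumption, $k\le\dim H$ for large $N$. Define

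$$F(z)=\tfrac12\,t^2k^{-1/2}\,\big(e_\xi(z)\big)_{0<|\xi|\le1/t}.$$

Then $|\partial_vF|\le t/2$ and $|\partial_v^2F|\le1/2$, so Lemma 10 applies.

The covariance of $F$ is $t^4/(4k)\asymp\sigma^2$ times the identity on $\mathbb R^k$. By interlacing, at least $k$ eigenvalues $\lambda_j$ of the covariance of $P$ exceed $c\sigma^2$. The best affine rule has risk $\sum_j\sigma^2\lambda_j/(\sigma^2+\lambda_j)$, which is at least $ck\sigma^2\asymp t^4$. ∎
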